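# Complete Causal Discovery with a Mixture of DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of directed acyclic graphs (DAGs) represents feedback and heterogeneity by letting the causal graph differ between samples. Strobl's CIM algorithm infers correct ancestral relations from such a mixture, but it needs longitudinal data and misses some identifiable relations. We give an algorithm that is both sound and complete in the presence of cycles, latent variables and selection bias. It needs no longitudinal data and uses a weaker faithfulness assumption. The algorithm takes exponential time. We show that completeness requires exponentially many tests in general, and is coNP-hard when all mixture variables are latent.

## 1. Introduction

Medical investigators must often learn causal relations from records in which nothing was randomized. Such records rarely follow one causal graph. For example, glucose stimulates insulin release and insulin later lowers glucose, so the operative edge depends on when a patient is sampled. Strobl [1] models this situation with a *mixture of DAGs*, in which mixture variables such as time or disease status select the DAG that generates each sample.

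The main theorem of [1] states that an algorithm called Causal Inference over Mixtures (CIM) is *sound*: every ancestral relation that it infers from conditional independence (CI) tests and time order is true. The theorem does not say which relations this information determines. Suppose that four variables measured at one visit follow $x\to z\leftarrow y$, $z\to u$. CIM infers no ancestral relation, yet $z$ is an ancestor of $u$ in every mixture with the same CI relations (Appendix A.3).

In this paper, we recover every ancestral statement that the information determines. The obstacle is that competing explanations may have any number of DAGs and hidden variables. The usual projection of latent variables does not apply, because two paths that each occur in some DAG need not occur together. We show that mixtures of polynomial size nevertheless suffice to decide the question.

Sections 2 and 3 cover related work and background. Section 4 gives an exact global Markov property. Section 5 presents the algorithm, Complete CIM (CCIM), and Section 6 gives lower bounds. Section 7 concludes. All proofs are in the Appendix.

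We improve on [1] in four ways: (1) the Markov property becomes an equivalence, (2) soundness becomes soundness and completeness, (3) the faithfulness assumption is weaker and can be satisfied for every mixture, and (4) one wave of data is allowed.

## 2. Related Work

Spirtes [2] gave a Markov property for mixtures using the union of their DAGs. Saeed et al. [3] sharpened it and showed that it is exact when there is one latent mixture variable and no other hidden variable. Strobl [1] gave a sound criterion for several, partly observed mixture variables. Our criterion is exact in that setting. It combines moralization [4] with reasoning by contexts [5], and we use Meek's polynomial argument [6] to obtain faithful densities.

Other discovery methods for mixtures restrict the model or use more than CI relations. Saeed et al. [3] require the DAGs to be compatible with one partial order, which excludes cycles. Varıcı et al. analyze inseparable pairs [7] and recover edges with interventions [8]. Further methods use a known number of latent classes [9] or a score [10].

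Complete algorithms exist for a single acyclic [11] or cyclic [12] graph. Hyttinen et al. [13] obtain completeness by searching a finite space of graphs, and CCIM adopts that idea after reducing mixtures to a finite space. We know of no earlier complete algorithm for the model of [1].

## 3. Background

### 3.1 Terminology

We partition the variables $Z$ into observed, latent and selection variables $O$, $L$ and $S$. We set $n=|O|$ and call $O\cup S$ *visible*. A directed path may consist of one vertex. A *CI oracle* reports whether $a\perp\!\!\!\perp b\mid W\cup S$ for distinct $a,b\in O$ and $W\subseteq O\setminus\{a,b\}$.

Background knowledge has two parts. The *waves* $\mathcal W$ form an ordered partition of $O$ in which no variable is an ancestor of a variable in an earlier wave. The *prior information* $\mathcal P$ lists further non-ancestral relations. We allow a single wave and an empty list.

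### 3.2 Probabilistic Interpretation

We use the model of [1]. Write $Z=X\cup T$, where the *mixture variables* $T$ have no parents. Each mixture variable has a set of *regimes*, and a *context* $t$ assigns a regime to each of them. Every $v\in X$ has a fixed set of *mixture parents* in $T$. Its parents in $X$ may depend on $t$, but only through the regimes of its mixture parents.

These parent sets define a graph $\mathbb G^t$ for each context. The structure is a *mixture* $\mathcal M$ if every $\mathbb G^t$ is acyclic. The *fused graph* $\mathbb F$ is the union of the $\mathbb G^t$ and may have cycles. We write $\mathrm{Anc}$ for ancestors in $\mathbb F$. A *density of* $\mathcal M$ has the form

$$f(Z)=\prod_{T_j\in T}f(T_j)\prod_{v\in X}f\big(v\mid \mathrm{Pa}_{\mathbb G^t}(v)\big),$$

where the state spaces are arbitrary and the regime of $T_j$ is a function of its value.

We treat two classes. In the *general class*, as in the theorems of [1], each mixture variable may lie in $O$, $L$ or $S$. In the *latent class*, $T\subseteq L$. The latent class covers the simulations of [1] and the models of [3, 7].

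## 4. Global Markov Property

Fix $C\subseteq Z$ and regimes $\tau$ for $C\cap T$. A directed path is *live* if it lies in $\mathbb G^t$ for some $t$ that agrees with $\tau$. The *scope* $R(k)$ consists of the vertices outside $C$ that start a live path to $k$ on which no vertex other than $k$ lies in $C$. Two such paths with the same source, ending at $k$ and $k'$, form a *link*. Thus $k$ and $k'$ are linked exactly when their scopes meet.

**Definition 1.** Let $A,B,C\subseteq Z$ be disjoint. $A$ and $B$ are *connected* given $C$ if, for some $\tau$, there is a *chain* $k_0,\dots,k_m$ with $k_0\in A$, $k_m\in B$, all other members in $C$, and consecutive members linked. Otherwise they are *separated* given $C$.

The paths of a chain may use different contexts, but they must all respect the same $\tau$.

**Theorem 1** (Exact global Markov property). *Let $\mathcal M$ be a mixture.*

1. *If $A$ and $B$ are separated given $C$, then $A\perp\!\!\!\perp B\mid C$ in every density of $\mathcal M$.*
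2. *On suitable finite state spaces, almost every density of $\mathcal M$ has no other CI relation.*

Let $\mathrm{Dep}(\mathcal M)$ be the set of oracle queries $(a,b,W)$ for which $a$ and $b$ are connected given $W\cup S$. A density is *faithful* if the oracle reports dependence exactly on $\mathrm{Dep}(\mathcal M)$. This assumption is strictly weaker than that of [1] in the general class. In the latent class, the two agree on all oracle queries (Appendix A.2).

## 5. Complete Causal Inference over Mixtures

### 5.1 Ancestral Patterns

A *pattern* $\Pi=(\preceq,\Sigma)$ consists of a reflexive, transitive relation on $O$ and a downward closed set $\Sigma\subseteq O$. The pattern $\mathrm{Pat}(\mathcal M)$ has $u\preceq v$ when $u\in\mathrm{Anc}(v)$, and $\Sigma=O\cap\mathrm{Anc}(S)$. We compare patterns by inclusion of both parts.

Fix one of the two classes. A mixture in it is *consistent* if it obeys $\mathcal W$ and $\mathcal P$ and has a faithful density that gives the oracle's answers. A statement about the pattern is *identifiable* if it holds in every consistent mixture. The endpoints drawn by CIM are statements about the pattern: on an edge between $u$ and $v$, a tail at $u$ asserts $u\in\mathrm{Anc}(\{v\}\cup S)$, and an arrowhead at $u$ asserts $u\notin\mathrm{Anc}(v)$.

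### 5.2 Strategy

Call a mixture *simple* if $T\cap S=\emptyset$, selection variables have no children, visible vertices have no mixture parent, and other vertices have at most one. It has *size* at most $N$ if it has at most $N$ vertices and each mixture variable has at most $N$ regimes.

**Lemma 1.** *There is a polynomial $N(n)$ with the following property. For every mixture $\mathcal M$ and every $d\in\mathrm{Dep}(\mathcal M)$, some simple mixture $\mathcal M'$ of size at most $N(n)$ has the same observed mixture variables and satisfies*

$$d\in\mathrm{Dep}(\mathcal M')\subseteq\mathrm{Dep}(\mathcal M),\qquad \mathrm{Pat}(\mathcal M')\subseteq\mathrm{Pat}(\mathcal M).$$

*In the latent class, we can take $\mathrm{Dep}(\mathcal M')=\mathrm{Dep}(\mathcal M)$.*

The next lemma reassembles small mixtures.

**Lemma 2.** *Let $\mathcal M_1,\dots,\mathcal M_q$ be simple mixtures with the same set $Q$ of observed mixture variables. Let $\Pi$ contain their patterns and give no member of $Q$ an ancestor other than itself. Then some mixture has dependence set $\bigcup_j\mathrm{Dep}(\mathcal M_j)$ and pattern exactly $\Pi$. If $q=1$ and $Q=\emptyset$, it can be taken in the latent class.*

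For $q>1$, the construction places a mixture variable in $S$. This represents a factor, such as study site, by which every test is stratified.

### 5.3 Algorithm

**Algorithm 1: Complete CIM (CCIM)**

*Input:* CI oracle, $\mathcal W$, $\mathcal P$ and a choice of class. *Output:* a set of patterns.

1. Ask every oracle query. Let $\mathcal D$ be the set of dependences.
2. List the simple mixtures of size at most $N(n)$. Retain those whose dependence set lies in $\mathcal D$.
3. For each pattern $\Pi$ that obeys $\mathcal W$ and $\mathcal P$, and each set $Q\subseteq O$ of variables without proper ancestors in $\Pi$, collect the retained mixtures with $T\cap O=Q$ and pattern contained in $\Pi$.
4. In the general class, output $\Pi$ if the dependence sets in one of its collections have union $\mathcal D$. In the latent class, output $\Pi$ if its collection for $Q=\emptyset$ has a member with dependence set $\mathcal D$.

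**Theorem 2** (Soundness and completeness). *Suppose that the oracle comes from a faithful density of a mixture in the chosen class that obeys $\mathcal W$ and $\mathcal P$. Then CCIM returns exactly the patterns of the consistent mixtures. Hence a statement is identifiable if and only if it holds in every returned pattern. These statements include every endpoint oriented by CIM. CCIM uses $\binom n2 2^{n-2}$ tests and $2^{\mathrm{poly}(n)}$ time, whatever the number of DAGs and hidden variables.*

## 6. Cost of Completeness

CIM is fast on sparse graphs. Completeness is costly in both classes, even for an algorithm that only reports tails.

**Theorem 3.** *The following hold with two waves and no prior information.*

1. *In the general class, for every even $n\ge6$, there is an oracle on which CIM uses $O(n^3)$ tests, but every deterministic algorithm that always reports exactly the identifiable tails uses at least $2^{n/2-1}$ tests.*
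2. *In the latent class, deciding whether a given tail is identifiable is coNP-hard. This holds even when the generating mixture is given and its oracle can be evaluated in polynomial time.*

## 7. Conclusion

We determined which ancestral statements follow from CI relations and background knowledge in a mixture of DAGs. CCIM establishes this limit, but it is too slow for data analysis, and we report no experiments. Completeness is relative to the chosen class and to our faithfulness assumption. For an intermediate class, such as $T\subseteq O\cup L$, the general version remains sound, but we do not claim that it is complete.

## Appendix

### A.1 Proofs

**Lemma 3.**

1. *Removing variables from $C$ can only enlarge scopes. Adding a set $D$ that misses $R(k)$ leaves $R(k)$ unchanged, whichever regimes we give to $D\cap T$.*
2. *If $a$ and $b$ are separated given $W\cup S$, they are separated given $(W\cap\mathrm{Anc}(\{a,b\}\cup S))\cup S$.*
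3. *If $k$ and $k'$ are linked, some link between them lies in a single $\mathbb G^t$ with $t$ agreeing with $\tau$.*

*Proof.* (1) The first claim follows from the definition. A path that witnesses membership in $R(k)$ has all its vertices, and all their mixture parents, in $R(k)\cup C$. Neither the path nor its presence therefore involves $D$.

(2) A chain given the smaller set has all its scopes in $\mathrm{Anc}(\{a,b\}\cup S)$. By (1), it remains a chain when we add the rest of $W$.

(3) Call an edge *switchable* if its tail lies in $X$. Choose a link that minimizes the total number of switchable edges on its two paths. Suppose that some $T_j\notin C$ is a parent of the head of a switchable edge on each path. Starting both paths at $T_j$ and entering at those heads reduces the total, a contradiction. The presence of the two paths thus depends on disjoint sets of regimes outside $C$, so we can merge their contexts. ∎

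#### Proof of Theorem 1

*Part 1.* Fix a value of $C$, and hence $\tau$. Put $K=A\cup B\cup C$. Let $K_1$ consist of $A$ and the members of $C$ reachable from $A$ by links through members of $C$. Put $K_2=K\setminus K_1$ and $N_j=\bigcup_{k\in K_j}R(k)$. Separation gives $N_1\cap N_2=\emptyset$, with $A\subseteq N_1$ and $B\subseteq N_2$.

For a context $t$ agreeing with $\tau$, search backward in $\mathbb G^t$ from $K_j$ without moving into $C$. Let $D_j$ be the vertices of $X$ reached, including those in $K_j$. Then $D_1$ and $D_2$ partition the vertices of $X$ that are ancestors of $K$ in $\mathbb G^t$. All parents of $D_j$ lie in $N_j\cup C$. By induction along the search, $D_j$ and its parent sets depend only on $\tau$ and the regimes of $T\cap N_j$.

For fixed values of $T$, the factors of the other vertices of $X$ integrate to one. Integrating over $D_1\setminus K$ and $D_2\setminus K$ leaves

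$$g_1(A,C,T\cap N_1)\,g_2(B,C,T\cap N_2).$$

The mixture variables are independent and $N_1\cap N_2=\emptyset$. Integrating over $T\setminus K$ therefore writes $f(A,B,C)$ as a function of $(A,C)$ times a function of $(B,C)$.

*Part 2.* Take a chain $a=k_0,\dots,k_m=b$ with distinct members. We first build a density in which $a$ and $b$ are dependent given $C$. By Lemma 3(3), we may place link $i$, between $k_{i-1}$ and $k_i$, in one context $t^i$. Give positive probability to all regimes used by these contexts.

The source of link $i$ carries an independent fair sign $\xi_i$ as one coordinate of its value. Each later vertex on a path of this link computes a number for that path. It copies its predecessor's number if its own mixture parents have the regimes in $t^i$, and takes zero otherwise. Vertices outside $C$ store these numbers as separate coordinates.

Let $U_i$ and $U_i'$ be the numbers that reach $k_{i-1}$ and $k_i$. Each is $\xi_i$ times an indicator depending on the regimes. Moreover, $U_iU_i'$ is the indicator of an event $E_i$ that fixes some regimes as in $t^i$. For $0<i<m$, let $k_i$ be binary with

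$$P(k_i=1\mid\text{parents})=\tfrac12\,(1+x_iU_i'+x_{i+1}U_{i+1}),$$

where $x_1,\dots,x_m\in(-\frac12,\frac12)$. Make all unused vertices of $X$ constant. For $\alpha,\beta\in\{0,1\}$, define

$$\Phi_{\alpha\beta}=E\Big[(x_1U_1)^\alpha(x_mU_m')^\beta\prod_{i=1}^{m-1}(1+x_iU_i'+x_{i+1}U_{i+1})\,\Big|\,\tau\Big].$$

Here $U_1$ is a function of $a$, and $U_m'$ is a function of $b$. Independence given $\tau$ and $k_1=\dots=k_{m-1}=1$ would force $\Phi_{00}\Phi_{11}=\Phi_{10}\Phi_{01}$.

Say that links $i$ and $j$ *conflict* if $|i-j|=1$ or $E_i\cap E_j=\emptyset$. Expanding and averaging over the signs gives

$$\Phi_{\alpha\beta}=\sum_J P\Big(\bigcap_{i\in J}E_i\,\Big|\,\tau\Big)\prod_{i\in J}x_i^2.$$

The sum runs over the conflict-free sets $J$ that contain $1$ exactly when $\alpha=1$ and contain $m$ exactly when $\beta=1$. Every coefficient is positive, because pairwise compatible assignments of regimes are jointly compatible.

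Let $I$ be a shortest path from $1$ to $m$ in the conflict graph. It is an induced path, so it splits into two conflict-free sets in exactly one way. The monomial $\prod_{i\in I}x_i^2$ occurs only in $\Phi_{00}\Phi_{11}$ if $1$ and $m$ fall in the same set, and only in $\Phi_{10}\Phi_{01}$ otherwise. The two products are thus different polynomials, and some choice of the $x_i$ gives dependence.

There are finitely many connected triples. Choose finite state spaces that accommodate all the resulting constructions. For each such triple, independence requires a nonzero polynomial in the conditional probability tables to vanish. Almost every choice of tables avoids all these zero sets. ∎

#### Pieces in the latent class

A *piece* is a pair of live paths with a common source that end at visible vertices. We allow two forms.

- The source is latent. The *ports* are the first visible vertices on the two paths.
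- The source is visible and exactly one path is trivial. The ports are the source and the next visible vertex on the other path.

For a query $(a,b,W)$, put $C=W\cup S$ and $K=C\cup\{a,b\}$. A piece is *active* if its source is outside $C$ and its nontrivial paths end in $K$. These paths may pass through $C$.

**Lemma 4.** *In the latent class, $a$ and $b$ are connected given $C$ if and only if a sequence of active pieces leads from $a$ to $b$, port to port.*

*Proof.* Consider a link of a chain. Consecutive visible vertices on either path are the ports of an active piece, namely the remainder of that path. If the source is latent, the link itself is an active piece joining the first visible vertices on its paths. This proves necessity.

For a visible vertex $p$, let $K(p)=\{k\in K: p=k\text{ or }p\in R(k)\}$. Distinct members of $K(p)$ are linked. Given an active piece with ports $p$ and $q$, cut each nontrivial path at its first vertex in $K$ after the source. This yields members of $K(p)$ and $K(q)$ that are equal or linked. A sequence of active pieces thus gives a linked sequence in $K$ from $a$ to $b$. A shortest such sequence is a chain. ∎

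#### Pruning a mixture

**Lemma 5.** *Suppose that $T\cap S=\emptyset$ and that $S$ has no children in $\mathcal M$. Take $r$ directed paths, each lying in some $\mathbb G^t$ and ending at a visible vertex. There is a simple mixture $\mathcal M'$ of size polynomial in $n$ and $r$, with the same observed mixture variables, such that:*

1. *each path has a counterpart with the same source and sequence of visible vertices, present in the restriction of the same context;*
2. *$\mathrm{Dep}(\mathcal M')\subseteq\mathrm{Dep}(\mathcal M)$ and $\mathrm{Pat}(\mathcal M')\subseteq\mathrm{Pat}(\mathcal M)$.*

*Proof.* Cut the paths at their visible vertices into at most $r(n+1)$ *segments*. For a segment $\sigma$ from $u$ to $p$, walk backward from $p$ and list the mixture parents of its vertices other than $u$, omitting repetitions. Each entry *requires* the regime that it has in the context of the path. Two facts follow:

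- A context that meets all requirements contains $\sigma$.
- A context that meets the requirements before a given entry contains a path from that entry to $p$ with latent interior.

Two segments *clash* at a variable if they require different regimes of it. Keep the observed variables and the sources and ends of the paths. For each ordered pair $(\sigma,\sigma')$ that clash, also keep the first entry in the list of $\sigma$ at which they clash. Discard all other variables and all edges. Restrict the regimes to those in the $r$ contexts, or to one arbitrary context if $r=0$.

Replace a segment with $e$ kept entries by a path through new latent vertices,

$$u\to\ell_{e+1}\to\ell_e\to\dots\to\ell_1\to p.$$

The $i$th kept entry is the mixture parent of $\ell_i$. The edge $\ell_{i+1}\to\ell_i$ is present exactly when that entry has its required regime. The first and last edges are always present. This defines $\mathcal M'$, gives the size bound and proves (1).

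Consider a directed walk in a context $t'$ of $\mathcal M'$, from a kept variable to a visible vertex. It traverses whole replacement paths, except that it may begin at a kept entry of some segment $\sigma$. Collect the requirements of the whole segments, together with those of $\sigma$ before that entry.

The context $t'$ meets all of these requirements that concern kept variables. The remaining requirements are mutually compatible. Indeed, if two whole segments clashed, they would clash at a kept variable. If the initial part of the list of $\sigma$ clashed with a whole segment, then their first clash in that list would lie in the initial part and would have been kept. Both cases contradict the presence of the walk in $t'$.

We can therefore extend $t'$ to a context of $\mathcal M$ that meets all the requirements. By the two facts, this context contains a directed walk with the same source and sequence of visible vertices. In particular, every context of $\mathcal M'$ is acyclic.

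Now take a link of $\mathcal M'$ between distinct visible vertices. If its source is new, both paths run together to the end $p$ of that replacement path. Then $p\notin C$, and we can use $p$ as the source. With a kept source, both paths transfer to $\mathcal M$ as above and respect the same $\tau$. Hence $\mathrm{Dep}(\mathcal M')\subseteq\mathrm{Dep}(\mathcal M)$. Finally, $u$ and all entries of $\sigma$ are ancestors of $p$ in $\mathcal M$, so the pattern does not grow. ∎

#### Proof of Lemma 1

We first describe how to *tidy* a mixture with $T\cap S=\emptyset$. Delete the edges out of $S$, which no link uses. Call a link between distinct selection variables *hidden* if all its other vertices are latent and none of its vertices has an observed mixture parent. Such a link exists for every query and every $\tau$. Merge its ends into one selection variable that has the parents of both. The new scope is the union of the old scopes, so no dependence changes. Repeat until no hidden link remains. The pattern does not grow.

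*General class.* Let $d=(a,b,W)$ have a chain with regimes $\tau$, and put $C=W\cup S$. Fix the variables in $T\cap C$ at $\tau$, delete their outgoing edges, and remove those in $S$. The chain survives. Every chain of the resulting mixture is also a chain of $\mathcal M$, using the fixed regimes. Tidy this mixture and take a shortest chain for $d$.

At most $2n$ of its links have an observed end. Every other link is not hidden, so it has an observed vertex or a vertex with an observed mixture parent. That observed variable lies outside $C$, and hence in the scope of an end of the link. On a shortest chain, a variable lies in at most two scopes, which must be consecutive. Each observed variable thus accounts for at most three links. The chain has at most $5n$ links, and we apply Lemma 5 to their paths.

*Latent class.* Tidy $\mathcal M$. No piece now has two distinct ports in $S$. A shortest sequence in Lemma 4 therefore splits into *steps* between observed ports. A step is either one piece or two pieces that share a port in $S$.

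A path that reaches $S$ ends there and always ends in $K$. The activity of a step is consequently a conjunction of at most two conditions of the form $u\notin W$ or $v\in W\cup\{a,b\}$, with $u,v\in O$. There are $O(n^4)$ combinations of observed ports and conditions. Choose one step for each combination that occurs, and apply Lemma 5 to the nontrivial paths of these steps.

Every step of $\mathcal M$ then has a counterpart in $\mathcal M'$ with the same observed ports and conditions. Lemma 4 gives $\mathrm{Dep}(\mathcal M)\subseteq\mathrm{Dep}(\mathcal M')$, and Lemma 5 gives the reverse inclusion. ∎

#### Proof of Lemma 2

If $q>1$, take disjoint copies of the unobserved variables. Give each member of $Q$ regimes with one coordinate for each $\mathcal M_j$. Add a mixture variable $T_0\in S$ with $q$ regimes, as a parent of every visible vertex of $X$. In regime $j$, these vertices keep only $T_0$ and their parents from $\mathcal M_j$.

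Every context is acyclic. In regime $j$, the links between visible vertices are exactly those of $\mathcal M_j$. The dependence set is therefore the required union. By transitivity, the pattern lies in $\Pi$.

We enlarge the pattern with the device behind the negative result of [1]. For each $u\preceq v$ with $u\ne v$, add a path $u\to\ell_1\to\ell_2\to\ell_3\to v$ through new latent vertices. A new latent mixture variable makes exactly one of the two middle edges present. For each $u\in\Sigma$, do the same with a new selection variable as $v$. The pattern becomes $\Pi$.

No context contains a whole new path. A link with a new source has both its paths pass through or end at $v$. If its ends are distinct, it can therefore start at $v$ instead. Acyclicity and the dependence set are thus preserved. ∎

#### Proof of Theorem 2

By Theorem 1, a mixture in the class is consistent exactly when it obeys $\mathcal W$ and $\mathcal P$ and has dependence set $\mathcal D$. Take such a mixture, with pattern $\Pi$ and $Q=T\cap O$. The members of $Q$ have no parents. Lemma 1 supplies mixtures that are retained in Step 2 and cause $\Pi$ to be output in Step 4. Conversely, Lemma 2 turns every output pattern into the pattern of a consistent mixture.

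CIM takes its arrowheads from $\mathcal W$ and $\mathcal P$. It derives its tails from these arrowheads, transitivity, and the fact that a minimal separator of $a$ and $b$ lies in $\mathrm{Anc}(\{a,b\}\cup S)$. By Lemma 3(2), these inferences hold in every consistent mixture.

There are $2^{\mathrm{poly}(n)}$ candidate simple mixtures of size at most $N=N(n)$, each with at most $N^N$ contexts. We check acyclicity and compute scopes by searching every context. There are at most $2^{n^2+n}$ patterns and $2^n$ sets $Q$. The time bound follows. ∎

#### Proof of Theorem 3, part 1

Use the waves $\{O_1,\dots,O_{n-2}\}$ and $\{O_{n-1},O_n\}$, and put $E=\{O_2,O_4,\dots,O_{n-2}\}$. For an increasing sequence $P$ of observed variables and $D\subseteq E$, define a DAG $G(P,D)$. Consecutive members $u,v$ of $P$ have a private latent common parent if $u\in D$, and an edge $u\to v$ otherwise. Two members of $P$ are connected given $W$ exactly when $W$ and $D$ agree on the members of $P$ strictly between them.

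Form a base mixture by combining the following DAGs with $T_0$, as in the proof of Lemma 2:

- all $G(P,D)$ with $P=(O_1,\dots,O_{n-1})$;
- all $G(P,D)$ with $P=(O_2,\dots,O_{n-2},O_n)$;
- the DAG in which only $O_{n-1}$ and $O_n$ have a latent common parent.

Here $O_{n-1}$ has no children, so the tail $O_{n-1}\in\mathrm{Anc}(\{O_n\}\cup S)$ is false. Every conditioning set separates $O_1$ from $O_n$.

Adding $G((O_1,\dots,O_n),D)$ to the mixture changes the answer to the single query $(O_1,O_n,D)$. Now $O_1$ and $O_n$ are connected given $D\cup S$, but are separated when we add $O_{n-1}$. Lemma 3(1) forces $O_{n-1}\in\mathrm{Anc}(\{O_1,O_n\}\cup D\cup S)$ in every consistent mixture. The waves then make the tail identifiable. On the base oracle, a correct algorithm must therefore ask all $2^{n/2-1}$ queries $(O_1,O_n,D)$.

Suppose that an odd index $k\le n-3$ lies strictly between $i$ and $j>i$. The first such $O_k$ separates $O_i$ from $O_j$, and no set separates $O_k$ from $O_i$. After CIM tries conditioning sets of size at most one, its graph thus has bounded degree. It uses $O(n^3)$ tests in total. ∎

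#### Proof of Theorem 3, part 2

Wrochna and Živný [14, Theorem 2.6] proved that, for every $k\ge4$, it is NP-hard to distinguish $k$-colorable graphs from graphs that are not $\big(\binom{k}{\lfloor k/2\rfloor}-1\big)$-colorable. We use $k=11$, for which the second number is $461$. Our rings imitate the all-or-nothing conditioning on cycles in [15], and our count of cliques follows the idea of [16].

*Rings.* For $\nu\ge2$ and odd $\mu>\nu$, a $(\nu,\mu)$-*ring* has observed vertices $(i,j)$, with *row* $i\in\{1,\dots,\nu\}$ and *layer* $j\in\mathbb Z_\mu$. Its edges are $(i',j-1)\to(i,j)$ for $i'\ne i$. Each row has its own latent mixture parent, whose regime selects one of the row's $\mu$ vertices. Only the selected vertex keeps its parents in $X$, including any added below. A path through observed vertices is thus live exactly when it enters at most one ring vertex in each row.

*Construction.* Let $H$ be a graph on $h_1,\dots,h_\nu$, with $\nu\ge3$. We also write $H$ for its vertex set. Let $\mu\in\{\nu+1,\nu+2\}$ be odd, and put $r=\nu(\mu+1)$. The observed vertices are $O'=H\cup A\cup B$, where $A$ is a $(\nu,\mu)$-ring and $B$ consists of blocks $B_1,\dots,B_r$ of $156$ vertices each.

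All of $B_r$ points to all of layer $0$ of $A$. All of layer $\mu-1$ points to all of $H$, in every context. We give $h_i$ the mixture parent of row $i$ and count it as a member of that row, though not as a ring vertex. A path from $B$ to $H$ enters at least $\mu>\nu$ vertices of $A$, so it is never live.

Two distinct vertices are *friends* in three cases: they lie in the same or consecutive blocks; one lies in $B$ and one in $H$; or they are non-adjacent vertices of $H$. We complete the structure in two ways.

- $\mathcal M_0$ gives each pair of friends a private common child in $S$.
- $\mathcal M_c$ is defined for a proper $11$-coloring $c$ of $H$ and has $S=\emptyset$. Each block becomes a $(12,13)$-ring, and all of $B_{s-1}$ points to all of $B_s$. Color class $i$ points to all of row $i$ in every block. Each non-adjacent pair of $H$ is assigned its own block and points to all of row $12$ there.

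Every cycle in the fused graph of $\mathcal M_c$ either stays in one ring or contains a path from $B$ to $H$. It therefore enters two ring vertices of some row, and every context is acyclic. The members and observed parents of any row of $B$ are pairwise friends. Conversely, every pair of friends occurs among the members and parents of some row of $B$.

*Claim:* $\mathrm{Dep}(\mathcal M_c)=\mathrm{Dep}(\mathcal M_0)$.

Fix a query. Call an edge between visible vertices *active* if it begins a live path that ends in $K$. By Lemma 4, $a$ and $b$ are connected exactly when they are joined by moves within rows and moves along active edges whose tails lie outside $C$. Edges may be traversed in either direction.

We need the following fact.

(∗) *If a ring meets $K$ and is not contained in $C$, then all its rows are joined.*

Otherwise, split the rows into two nonempty sides with no move between them. Any edge between the sides whose head is in $K$ has its tail in $C$. Follow these edges backward from a vertex of $K$. Since $\mu$ is odd, they reach the whole ring, which must then lie in $C$. This proves (∗).

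Suppose that $a$ and $b$ are joined in $\mathcal M_c$. A passage through a row of $B$ joins two friends outside $C$, and their selection child joins them in $\mathcal M_0$. An active edge into $A\cup H$ stays active in $\mathcal M_0$, because every vertex of $H$ has a child in $S$. Hence $a$ and $b$ are joined in $\mathcal M_0$.

For the converse, first let $K\cap B=\emptyset$. Then all rows of $A$ are joined in $\mathcal M_c$, and so are $a$ and $b$. If $A\subseteq C$, a vertex of $B_r$ joins the rows. If $A\cap K=\emptyset$, the edges from the last layer to $a\in H$ join them. Otherwise (∗) applies.

Now let $K$ meet $B$, and let $B_s$ be the last block that it meets. In $\mathcal M_c$, every $h\in H$ has a live path of length at most two to $K\cap B_s$, entering row $c(h)$. Thus every edge into $A\cup H$ that is active in $\mathcal M_0$ is active in $\mathcal M_c$. It remains to replace the moves through $S$. We distinguish two cases in $\mathcal M_c$.

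1. *Some edge from $B_r$ to $A$ is active.* Its live path ends in $A$, and any vertex of $B_r$ can start that path. Every edge into $B$ is then active, by continuing through one vertex of each later block. Any two friends outside $C$ are joined through a row of $B$.

2. *No such edge is active.* Then $A\not\subseteq C$. All rows of $A$, and hence all vertices of $H$, are joined by (∗) or by the edges from the last layer. All edges into $B_1,\dots,B_{s-1}$ are active. Therefore friends outside $C$ in $H\cup B_1\cup\dots\cup B_{s-1}$ are joined.

   Put $Y=(H\cup B_{s-1}\cup(B_s\cap K))\setminus C$, with $B_0=\emptyset$. Any two members of $Y$ are joined. We have just shown this if $B_s\subseteq C$. Otherwise (∗) applies to $B_s$, and every member of $Y$ lies in $B_s$ or has an active edge into it.

   In $\mathcal M_0$, the vertices of $(B_s\cup\dots\cup B_r)\setminus K$ have no active edge into $A$. Their friends outside $C$ lie among themselves or in $Y$. Every passage through these vertices therefore begins and ends in $Y$ and can be replaced.

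This proves the claim.

*The tail.* Add an observed variable $y$ to both mixtures, with a private latent common parent for $y$ and each member of $O'$. Every query involving $y$ is dependent and all others are unchanged, so the claim still holds. Use the waves $\{y\}$ and $O'$ and the oracle of $\mathcal M_0$. We ask whether $h_1\in\mathrm{Anc}(\{y\}\cup S)$ is identifiable.

The mixture $\mathcal M_0$ has a description of polynomial size. Its oracle runs in polynomial time, since activity of an edge depends only on the rows and layers of its head and of the members of $K$. If $H$ is $11$-colorable, then $\mathcal M_c$ is consistent and the tail is not identifiable.

Conversely, suppose that a consistent mixture in the latent class has $h_1\notin\mathrm{Anc}(S)$. Two vertices from non-consecutive blocks are separated when $W$ is the rest of $O'$. They are connected whenever $h_1\notin W$, since $h_1$ is a friend of both. By Lemma 3(2), they cannot both lie in $\mathrm{Anc}(S)$. We can therefore choose at least $r/2-1$ vertices outside $\mathrm{Anc}(S)$ from distinct odd-numbered blocks.

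Treat $y$ as latent. Partition $O'\cup S$ into the classes generated by joining the ports of pieces with a latent source. For a class $D$, let $Q(D)$ consist of the members of $O'$ that lie in $D$ or are the source of a piece whose other port lies in $D$. By Lemma 4, two members of $O'$ are connected given all other visible vertices exactly when they share some $Q(D)$.

Now read these connections from $\mathcal M_0$. No $Q(D)$ contains two chosen vertices or two adjacent vertices of $H$. Each chosen vertex $z$ shares some $Q(D)$ with every vertex of $H$. Hence $z$ lies in at least $\chi(H)$ sets $Q(D)$, where $\chi$ is the chromatic number. Each of these classes meets $O'$, because $z\notin\mathrm{Anc}(S)$. We obtain

$$(r/2-1)\,\chi(H)\le|O'|=157r.$$

Since $r\ge10$, this gives $\chi(H)\le392$. The tail is therefore identifiable whenever $H$ is not $461$-colorable. ∎

### A.2 Comparison to the Previous Global Markov Property

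The mixture graph $\mathbb M$ of [1] has one copy of $X$ for each distinct $\mathbb G^t$, and all copies share the vertices $T$. Write $A'$ for all copies of $A$. Theorem 1 of [1] states that d-separation of $A'$ and $B'$ by $C'$ in $\mathbb M$ implies $A\perp\!\!\!\perp B\mid C$. The faithfulness assumption of [1] is the converse.

**Proposition 1.** *D-separation in $\mathbb M$ implies separation in the sense of Definition 1. The converse holds when $C\cap T=\emptyset$ and fails in general.*

*Proof.* The first claim follows from the theorem just quoted and part 2 of our Theorem 1.

For the second, take a d-connecting path in $\mathbb M$ and extend each collider by a shortest directed path to $C'$. Every directed path of $\mathbb M$ lies in one $\mathbb G^t$, so it is live when $C\cap T=\emptyset$. The result is a chain.

For the third, let $a$, $b$ and $T_1$ be observed, with $T_1\to a$ and $T_1\to b$. Let $T_2\to\ell$, with both latent. Include $\ell\to a$ only in the first regime of $T_1$, and $\ell\to b$ only in the second. Then $a$ and $b$ are separated given $T_1$. However, $a^1\leftarrow\ell^1\leftarrow T_2\to\ell^2\to b^2$ is d-connecting in $\mathbb M$. ∎

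No density of the last mixture satisfies the faithfulness assumption of [1].

### A.3 Incompleteness of CIM

Y-structures indicate causation in a single graph [17, 18]. They also do so in every mixture, without any wave information.

**Proposition 2.** *Suppose that $x$ and $y$ are separated given $S$ and connected given $\{u\}\cup S$. Suppose also that both are separated from $u$ given $\{z\}\cup S$. Then $z\in\mathrm{Anc}(u)$.*

*Proof.* Take a chain $x=k_0,\dots,k_m=y$ with distinct members, given $\{u\}\cup S$. Some $k_j$ equals $u$, or else this would be a chain given $S$.

We have $z\in R(k_i)$ for some $i\le j$. Otherwise, by Lemma 3(1), the sequence $k_0,\dots,k_j$ would connect $x$ and $u$ given $\{z\}\cup S$. Likewise, $z\in R(k_l)$ for some $l\ge j$. If $i<j<l$, the link between $k_i$ and $k_l$ bypasses $u$ and connects $x$ and $y$ given $S$. Hence $z\in R(u)\subseteq\mathrm{Anc}(u)$. ∎

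The DAG $x\to z\leftarrow y$, $z\to u$ meets these conditions. If its four variables share a wave and $\mathcal P$ is empty, CIM places no arrowhead among them and consequently no tail. CCIM concludes that $z$ is an ancestor of $u$ itself, whereas a tail of CIM would leave open that $z$ is only an ancestor of $S$.
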